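\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Capa}{\mathcal{C}}
\newcommand{\col}{\mathrm{Col}}
\newcommand{\unr}{\mathrm{unr}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vt}{\mathbf{t}}

\title{Exact Logical Expressivity of\\ Monotonic GNNs with Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
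\maketitle

\begin{abstract}
A common way to predict links in a knowledge graph is to embed its constants with a graph neural network (GNN) and pass pairs of embeddings to a scoring function.
Morris, Tena Cucala, and Cuenca Grau showed how to extract an equivalent tree-like Datalog program from a monotonic max-sum GNN with unbounded activations, provided that the scoring function is non-negative bilinear.
We extend their theorem to all monotonically increasing scoring functions, with an extraction algorithm for all semialgebraic ones, and we find the exact worst-case rule size for integer ReLU models with bilinear scoring functions.
We then determine when the theorem has a converse: the models that use an activation $\sigma$ express all tree-like programs if and only if $\sigma$ is not convex.
No continuity or boundedness is assumed.
In particular, ReLU models do not express all tree-like programs, whichever monotonic scoring function they use.
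We also give the corresponding classifications for max and for sum aggregation.
\end{abstract}

\section{Introduction}

A knowledge graph (KG) stores unary and binary facts, and link prediction asks which binary facts are missing from it.
Many systems, starting with R-GCN \citep{rgcn}, compute a vector for each constant with a graph neural network (GNN) and predict a fact when a \emph{scoring function} gives a high enough value to the vectors of its two constants.

Such predictions can be explained by rules that provably derive the same facts as the model.
\citet{tc22} obtained Datalog rules of this kind for GNNs with non-negative weights and max aggregation.
\citet{tc23} extended this to \emph{monotonic max-sum GNNs}, using tree-like rules with inequalities.
They proved a converse for max aggregation and left the exact characterisation of the max-sum case open.

Scoring functions were added to this framework by \citet{morris}.
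Their main result (Theorem~15) gives an explicit finite space of tree-like rules whose sound members are equivalent to a given monotonic max-sum GNN with unbounded activations and a \emph{non-negative bilinear} scoring function.
They name bilinearity as a limitation; it excludes, for example, the sum GNNs with NAM decoders in their experiments.
The theorem also bounds expressivity only from above, so it does not say which programs the models can represent.

The closest later work concerns node classification.
\citet{wc1,wc2} show that monotonic GNNs have the expressivity of existential-positive graded modal logic.
Their upper bound uses well-quasi-orders and does not by itself bound or compute the formula.
Their lower bound \citep[Theorem~15]{wc2} uses the truncated ReLU, a bounded activation to which the extraction theorems do not apply.
These results do not say whether the correspondence is exact for ReLU, or for which other activations it is.

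Activations are known to matter for feed-forward networks with non-negative weights.
With sigmoids, or with activations that saturate on alternating sides, these networks approximate all continuous monotone functions \citep{dv,sartor}.
With ReLU they do not \citep{mr}, and they cannot even approximate the maximum of two numbers \citep{bakaev}.
This does not settle the logical question, where inputs are Boolean and outputs are thresholded: ReLU suffices, for instance, for every tree-like program without inequalities.

\paragraph{Our Contribution}
We strengthen the main theorem of \citet{morris} in three ways.
First, we prove it for \emph{every} monotonically increasing scoring function, and show that the program is computable when the scoring function is semialgebraic (Theorem~\ref{thm:extract}).
Second, for integer ReLU models with bilinear scoring functions, we replace its bound on rule size, which grows at least as the $L$-th power of the threshold for $L$ layers, by one that is linear in the threshold, independent of the dimensions, and attained exactly (Theorem~\ref{thm:size}).
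Third, and as our main result, we prove that the converse holds for an activation if and only if the activation is not convex (Theorem~\ref{thm:main}).
For non-convex activations this gives an exact characterisation of the models.
For convex ones we determine which pairs of trees define an expressible rule (Theorem~\ref{thm:convex}).
We also classify the activations for max and for sum aggregation (Corollary~\ref{cor:max}, Theorem~\ref{thm:sum}), and identify the inequality-free programs expressible by sum GNNs with ReLU and a bilinear scoring function (Theorem~\ref{thm:paths}).

\section{Background}

We use the framework of \citet{morris}.

\paragraph{Datalog}
The signature has unary predicates $U_1,\dots,U_\delta$, with $\delta\ge1$, and a binary predicate $R^c$ for each $c$ in a finite non-empty set $\col$ of colours.
A dataset $D$ is a finite set of facts; $e$ is a \emph{$c$-successor} of $a$ if $R^c(a,e)\in D$.
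Rules are constant-free, may contain inequalities in the body, and need not be safe.
A program $\Prog$ is a finite set of rules, and $T_\Prog(D)$ is the set of facts obtained by applying its rules once, with variables ranging over the constants of $D$.

The formulas that are \emph{tree-like for $x$} are $\top$, the atoms $U_i(x)$, conjunctions of formulas that are tree-like for $x$ and share no other variable, and \emph{groups}
\begin{equation}\label{eq:group}
\bigwedge_{i=1}^n\big(R^c(x,y_i)\wedge\varphi_i\big)\wedge\bigwedge_{1\le i<j\le n}y_i\not\approx y_j ,
\end{equation}
where $\varphi_i$ is tree-like for $y_i$ and each branch uses its own fresh variables.
The variables of such a formula form a tree with root $x$.
The formula is \emph{$(p,o)$-tree-like} if every variable has some depth $i\le p$ and at most $o(p-i)$ children.
A constant $a$ \emph{satisfies} the formula in $D$ if some substitution with $x\mapsto a$ makes it true.
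A rule is ($(p,o)$-)tree-like if it has the form $\varphi\wedge\psi\to R(x,y)$, where $\varphi$ and $\psi$ share no variables and are ($(p,o)$-)tree-like for $x$ and $y$, respectively.
A program is tree-like if all its rules are.

\paragraph{Graph Neural Networks}
An \emph{activation} is any monotonically increasing function $\sigma:\mathbb R\to\mathbb R_{\ge0}$; throughout, increasing is meant in the non-strict sense.
Activations, minima, and comparisons apply to vectors coordinate-wise.
For $k\in\mathbb N_0\cup\{\infty\}$, the max-$k$-sum of a finite multiset of non-negative reals is the largest sum of at most $k$ of its elements.

A \emph{monotonic max-sum GNN} $\N$ has $L\ge1$ layers and dimensions $\delta_0=\delta,\delta_1,\dots,\delta_L$, whose maximum is $\delta_\N$.
On a dataset $D$ it assigns vectors to each constant $a$.
We have $\vv^a_0[i]=1$ if $U_i(a)\in D$ and $\vv^a_0[i]=0$ otherwise, and
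\begin{equation}\label{eq:gnn}
\vv^a_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\vv^a_{\ell-1}+\sum_{c\in\col}\mathbf B^c_\ell\;\text{max-$k_\ell$-sum}\,\{\!\!\{\vv^e_{\ell-1}\mid R^c(a,e)\in D\}\!\!\}\Big).
\end{equation}
Here $\sigma_\ell$ is an activation, the \emph{biases} in $\mathbf b_\ell$ are arbitrary reals, the \emph{weights} in $\mathbf A_\ell$ and $\mathbf B_\ell^c$ are non-negative, and aggregation is coordinate-wise.
All GNNs in this paper are of this kind.
We call $\N$ a \emph{max GNN} if every $k_\ell=1$, a \emph{sum GNN} if every $k_\ell=\infty$, and a \emph{$\sigma$-GNN} if every $\sigma_\ell=\sigma$.

\paragraph{Scoring Functions}
Let $d=\delta_L$.
A scoring function $f$ has a threshold $t_f$ and gives a real number $f(R,\vh,\vt)$ for each binary predicate $R$ and all $\vh,\vt\in\mathbb R^d$.
We also write $f(R,\vz)$ with $\vz=(\vh,\vt)$.
It is \emph{monotonically increasing} if $\mathbf 0\le\vz\le\vz'$ implies $f(R,\vz)\le f(R,\vz')$.
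It is \emph{non-negative bilinear} if $f(R,\vh,\vt)=\vh^\top\mathbf M_R\vt$ for matrices $\mathbf M_R$ with non-negative entries.
It is \emph{semialgebraic} if the graph of each $f(R,\cdot)$ is given by a Boolean combination of polynomial inequalities with rational coefficients.

\paragraph{Soundness and Equivalence}
A \emph{model} is a pair $(\N,f)$ of a monotonic max-sum GNN and a monotonically increasing scoring function.
It maps $D$ to the set $T_{\N,f}(D)$ of facts $R(a,e)$ over the constants of $D$ with $f(R,\vv^a_L,\vv^e_L)\ge t_f$.
A rule $r$ is \emph{sound} for the model if $T_{\{r\}}(D)\subseteq T_{\N,f}(D)$ for all $D$.
A program $\Prog$ is \emph{equivalent} to the model if $T_\Prog(D)=T_{\N,f}(D)$ for all $D$.

\section{Sound Rules}

In this section, we describe sound rules in terms of trees. The material is a routine adaptation of known arguments.

A \emph{tree} is finite and rooted, with coloured edges directed away from the root and a set of unary predicates labelling each vertex.
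We identify isomorphic trees.
The size $|s|$ of a tree $s$ is its number of facts, that is, of edges and labels.
We write $s\sqsubseteq t$ if some injective map from the vertices of $s$ to those of $t$ preserves the root and all facts.
Given a GNN, $\vg_\ell(s)$ is the vector that \eqref{eq:gnn} assigns to the root of $s$, and each function $s\mapsto\vg_\ell(s)[i]$ is a \emph{feature}.

The \emph{unravelling} $\unr_p(D,a)$ is the tree whose root has the labels of $a$ and, if $p>0$, one $c$-child with subtree $\unr_{p-1}(D,e)$ for each $c$-successor $e$ of $a$.
The tree-like formula $\varphi_s$ has a variable for each vertex of $s$, an atom for each fact, and an inequality for each pair of siblings of the same colour.
We write $r^R_{s,t}$ for the rule $\varphi_s(x)\wedge\varphi_t(y)\to R(x,y)$.

\begin{lemma}\label{lem:trees}
(a) If $p\ge\ell$, then $\vv^a_\ell=\vg_\ell(\unr_p(D,a))$.
(b) If $s\sqsubseteq t$, then $\vg_\ell(s)\le\vg_\ell(t)$.
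(c) If $s$ has depth at most $p$, then $a$ satisfies $\varphi_s$ in $D$ if and only if $s\sqsubseteq\unr_p(D,a)$.
\end{lemma}

Let $D_{s,t}$ consist of disjoint copies of $s$ and $t$, with an edge from a fresh constant to each root so that both roots occur in a fact.
A model \emph{accepts $(s,t)$ for $R$} if $f(R,\vg_L(s),\vg_L(t))\ge t_f$, that is, if it predicts $R$ between the two roots of $D_{s,t}$.
By Lemma~\ref{lem:trees}, the rule $r^R_{s,t}$ derives $R$ between the roots of $D_{s',t'}$ exactly when $s\sqsubseteq s'$ and $t\sqsubseteq t'$, and it is sound exactly when the model accepts $(s,t)$ for $R$.
Applying the argument of \citet{wc1} to pairs of trees gives the following non-constructive statement.

\begin{proposition}\label{prop:exists}
Every model is equivalent to a program consisting of rules of the form $r^R_{s,t}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:trees}.

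\section{Equivalent Programs}

In this section, we bound and compute equivalent programs.

\paragraph{Arbitrary Monotonic Scoring Functions}
\citet{morris} use bilinearity to find a value above which the coordinates of an embedding no longer matter.
We isolate this property and show that it needs no assumption beyond monotonicity.
Let $X_\ell$ be the set of numbers that occur in some vector $\vv^a_\ell$ on some dataset.

\begin{definition}
A number $\alpha>0$ is a \emph{saturation level} of a model if, for all $R$ and all $\vz,\vz'\in X_L^{2d}$ with $\vz'\ge\min(\vz,\alpha)$, the inequality $f(R,\vz)\ge t_f$ implies $f(R,\vz')\ge t_f$.
\end{definition}

For unbounded activations, a saturation level $\alpha$ determines capacities by the recursion of \citet{tc23}.
Let $w_\ell$ be the least positive weight of layer $\ell$ (or $1$ if there is none), let $b_\ell$ be its least bias, and let $\epsilon_\ell>0$ be a lower bound on the positive elements of $X_\ell$.
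Put $\alpha_L=\alpha$.
For $\ell=L,\dots,1$, let $\beta_\ell$ be the least natural number with $\sigma_\ell(\beta_\ell)\ge\alpha_\ell$, and put
\[
\alpha_{\ell-1}=\max\Big(0,\frac{\beta_\ell-b_\ell}{w_\ell}\Big),\qquad
\Capa_\ell=\min\Big(k_\ell,\Big\lceil\frac{\alpha_{\ell-1}}{\epsilon_{\ell-1}}\Big\rceil\Big).
\]
Finally, let $\Capa=\max_\ell\Capa_\ell$.

\begin{theorem}\label{thm:extract}
Let $\N$ be a monotonic max-sum GNN with unbounded activations, and let $f$ be any monotonically increasing scoring function.
Then a saturation level and bounds $\epsilon_\ell$ exist.
For any choice of them, $(\N,f)$ is equivalent to the program containing, up to variable renaming, all its sound $(L,|\col|\cdot\delta_\N\cdot\Capa)$-tree-like rules.

Such a program is computable from the model if the weights, biases, and threshold are rational, the activations restrict to computable maps $\mathbb Q\to\mathbb Q$, and $f$ is semialgebraic.
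\end{theorem}

The proof is given in Appendix~\ref{app:extract}.
For non-negative bilinear $f$ with least positive matrix entry $w$, any $\alpha>0$ with $\alpha w\epsilon_L\ge t_f$ is a saturation level.
Indeed, if a positive summand $\vh[i]\mathbf M_R[i,j]\vt[j]$ has $\vh[i]\ge\alpha$ or $\vt[j]\ge\alpha$, then that summand alone reaches $t_f$ on $\vz'$; otherwise no summand decreases.
This recovers Theorem~15 of \citet{morris}, apart from their separate treatment of constant layers.
The algorithm also covers the other families that they make monotonic, including TATEC, NTN, MLP, NAM, and ConvE, when these have rational parameters and use ReLU.

Being able to evaluate $f$ would not suffice for computability.
Let $\N$ count the successors labelled $U_1$, let $t_f=1$, and let $f(R,h,t)$ be $1$ if a given Turing machine halts within $h$ steps and $0$ otherwise.
An equivalent tree-like program is then empty exactly when the machine never halts.

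\paragraph{The Size of Rules}
For integer ReLU models, most of the above rule space is unnecessary.

\begin{theorem}\label{thm:size}
Let $(\N,f)$ be a model in which $\N$ is a $\relu$-GNN with integer weights and biases, each bias being at least $-b$ for some $b\in\mathbb N_0$.
Put $n_L=(1+b)^L+\sum_{i=1}^L(1+b)^i$.
\begin{enumerate}
\item If $\alpha$ is a saturation level, the model is equivalent to a tree-like program with at most $2d\lceil\alpha\rceil n_L$ body atoms per rule.
\item If $t_f$ is a positive integer and each $f(R,\cdot)$ is a polynomial of degree at most $\kappa$ with coefficients in $\mathbb N_0$, then $\kappa\,t_f\,n_L$ body atoms suffice. In particular, $2t_fn_L$ suffice for bilinear $f$.
\item For all $L,t_f\ge1$ and $b\ge0$, there is such a model with bilinear $f$, over $t_f$ unary predicates and one binary predicate, for which every equivalent program, tree-like or not, has a rule with at least $2t_fn_L$ body atoms.
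\end{enumerate}
\end{theorem}

Inequalities are not counted as atoms. The proof is given in Appendix~\ref{app:size}.
For the models in part~3, the rule space of \citet{morris} has $\Capa=t_f+Lb$ and contains bodies with more than $t_f^{2L}$ atoms, whereas the optimal size is linear in $t_f$.

\section{Equivalent Models}

We now ask which tree-like programs arise from models.

\begin{definition}
An activation $\sigma$ \emph{realises} a program if the program is equivalent to a model whose GNN is a $\sigma$-GNN.
It does so \emph{with max} or \emph{with sum aggregation} if the GNN can be chosen to be a max or a sum GNN, and \emph{bilinearly} if the scoring function can be chosen non-negative bilinear.
\end{definition}

\paragraph{Monotonic Max-Sum GNNs}
The following is our main result. It holds for every signature.

\begin{theorem}\label{thm:main}
An activation $\sigma$ realises every tree-like program if and only if $\sigma$ is not convex.
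If $\sigma$ is not convex, and is unbounded or has infimum $0$, then it realises every tree-like program bilinearly.
\end{theorem}

The full proof is given in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
If $\sigma$ is continuous and not convex, some increasing affine function $\lambda$ crosses it three times.
The iterates of $\lambda^{-1}\circ\sigma$ then converge to a function with a jump, and rescaling around the jump turns a stack of layers into an approximate threshold gate.
If $\sigma$ is discontinuous, it has a jump already.
By Hall's theorem, a group \eqref{eq:group} is a conjunction of conditions of the form ``at least $k$ successors satisfy a disjunction of the $\varphi_i$''.
Threshold gates and max-$k$-sum evaluate these conditions, and errors stay small because at most $k$ neighbours are summed.
For convex $\sigma$, Theorem~\ref{thm:convex} below gives a rule that is not realised.
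\end{proof}

Together with Proposition~\ref{prop:exists}, the theorem gives an exact characterisation.

\begin{corollary}\label{cor:exact}
Let $\sigma$ be a non-convex activation that is unbounded or has infimum $0$.
The following define the same dataset transformations:
(1) $\sigma$-GNNs with non-negative bilinear scoring functions;
(2) arbitrary models;
(3) tree-like programs.
\end{corollary}

The corollary applies to the sigmoid and to $\log(1+\relu(x))$.
It also applies to $\relu(x)+\min(\relu(x),1)$, which moreover meets the conditions for extraction in Theorem~\ref{thm:extract}.
In contrast, ReLU and softplus are convex.

\paragraph{Convex Activations}
A tree is \emph{nested} if, for every vertex and colour $c$, the subtrees at the $c$-children of that vertex are totally ordered by $\sqsubseteq$.
Convex activations force a preservation property that goes beyond monotonicity.

\begin{lemma}\label{lem:exchange}
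The nested trees form a lattice under $\sqsubseteq$, whose join $\sqcup$ and meet $\sqcap$ satisfy $|s\sqcup t|+|s\sqcap t|=|s|+|t|$.
Suppose that two $c$-children of a vertex of a tree $u$ have nested subtrees $s$ and $t$, and let $u'$ result from replacing these by $s\sqcup t$ and $s\sqcap t$.
Then $\vg_L(u)\le\vg_L(u')$ for every GNN whose activations are all convex.
\end{lemma}

For example, if the first of the following rules is sound for a ReLU model, then so is the second:
\begin{align*}
R(x,z_1)\wedge R(x,z_2)\wedge z_1\not\approx z_2\wedge U_1(z_1)\wedge U_2(z_2)&\to R(x,y),\\
R(x,z_1)\wedge R(x,z_2)\wedge z_1\not\approx z_2\wedge U_1(z_1)\wedge U_2(z_1)&\to R(x,y).
\end{align*}
Hence no ReLU model is equivalent to the first rule.
The next two results show that, for rules of the form $r^R_{s,t}$, this is the only obstruction.

\begin{proposition}\label{prop:nested}
Let $\sigma$ be a non-constant activation, and let $\Prog$ be a tree-like program in which each rule is inequality-free or is $r^R_{s,t}$ for nested $s$ and $t$.
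Then $\sigma$ realises $\Prog$, with max aggregation if $\Prog$ is inequality-free.
If $\sigma$ is unbounded or has infimum $0$, the realisation can also be chosen bilinear.
\end{proposition}

\begin{theorem}\label{thm:convex}
A non-constant convex activation realises $\{r^R_{s,t}\}$ if and only if $s$ and $t$ are nested, and in that case it does so bilinearly.
\end{theorem}

The proofs are given in Appendices~\ref{app:exchange}--\ref{app:convex}.

\paragraph{Monotonic Max GNNs}
Every model with a max GNN is equivalent to an inequality-free tree-like program \citep[Theorem~11]{morris}.
Proposition~\ref{prop:nested} supplies the converse, extending the one that \citet{tc23} proved without scoring functions.

\begin{corollary}\label{cor:max}
For every non-constant activation $\sigma$, models with max $\sigma$-GNNs define the same transformations as inequality-free tree-like programs.
\end{corollary}

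\paragraph{Monotonic Sum GNNs}
When every layer sums over all neighbours, non-convexity is no longer enough.

\begin{theorem}\label{thm:sum}
An activation realises every tree-like program with sum aggregation if and only if it is bounded, is not constant, and takes the value $0$.
In that case the realisations can also be chosen bilinear.
\end{theorem}

For ReLU, the loss is severe.
Call a tree a \emph{path} if each vertex has at most one child and only the last vertex may have labels.

\begin{theorem}\label{thm:paths}
An inequality-free program is equivalent to a sum $\relu$-GNN with a non-negative bilinear scoring function if and only if it defines the same transformation as a program of rules $r^R_{s,t}$ in which $s$ and $t$ are paths.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sum}.

\section{Conclusion}

We extended the extraction of equivalent programs from bilinear to all monotonically increasing scoring functions, and found the optimal rule size for integer ReLU models with bilinear scoring functions.
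We also showed that tree-like Datalog is exactly the expressivity of monotonic max-sum GNNs with scoring functions when the activation is not convex, and strictly exceeds it when the activation is convex.

One limitation is that, for convex activations, we characterise the realisable rules $r^R_{s,t}$ but not the realisable programs in general.
Another is that the GNNs built for Theorem~\ref{thm:main} can be much deeper than the rules they express.
Our results are theoretical, and whether non-convex activations also help in training remains to be tested.

\appendix
\section{Full Proofs}

The argument of $\sigma_\ell$ in \eqref{eq:gnn} is called the \emph{pre-activation}.
A \emph{rescaling} is an affine map $\mathbb R\to\mathbb R$ of positive slope.
Applying a rescaling to a coordinate of the pre-activation keeps the weights non-negative.

\subsection{Lemma \ref{lem:trees} and Proposition \ref{prop:exists}}\label{app:trees}

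\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Part (a) follows by induction on $\ell$, since the $c$-children of the root of the unravelling correspond bijectively to the $c$-successors of $a$.
For the other parts, note that $s\sqsubseteq t$ holds exactly when the root labels of $s$ are among those of $t$ and, for each $c$, the subtrees at the $c$-children of the root of $s$ embed into the subtrees at distinct $c$-children of the root of $t$.
Part (b) follows by induction on $\ell$, as max-$k$-sum does not decrease when non-negative elements are added or increased.
Part (c) follows by induction on the depth of $s$, as $\varphi_s$ states the same recursive condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
Finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding \citep{higman}, and finite products of well-quasi-orders are well-quasi-orders.
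A tree of depth at most $p+1$ is described by a set of labels and, for each colour, a sequence of trees of depth at most $p$.
By induction, $\sqsubseteq$ well-quasi-orders the trees of depth at most $L$, and hence also the pairs of such trees.
For each $R$, the accepted pairs of depth at most $L$ therefore have finitely many minimal elements $(s,t)$.
The corresponding rules $r^R_{s,t}$ are sound.
If $R(a,e)\in T_{\N,f}(D)$, then $(\unr_L(D,a),\unr_L(D,e))$ is accepted and lies above a minimal pair, whose rule derives $R(a,e)$.
\end{proof}

\subsection{Theorem \ref{thm:extract}}\label{app:extract}

The first and third steps follow \citet{tc23}.
The second is in the spirit of the method of \citet{vj} for upward-closed sets.

\begin{proof}
\textbf{Possible values.}
Let $Y_0=\{0,1\}$.
Let $Y_\ell$ consist of all numbers $\sigma_\ell(b+\omega_1x_1+\dots+\omega_mx_m)$, where $m\ge0$, $b$ is a bias of layer $\ell$, each $\omega_i$ is a weight of layer $\ell$, and $x_i\in Y_{\ell-1}$.
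Then $X_\ell\subseteq Y_\ell$.
We show by induction that $Y_\ell\cap[0,M]$ is finite for every $M$.
Choose an integer $\beta$ with $\sigma_\ell(\beta)>M$.
An element of $Y_\ell\cap[0,M]$ must have $\sum_i\omega_ix_i<\beta-b_\ell$.
Each positive summand thus has $x_i<(\beta-b_\ell)/w_\ell$, so the positive summands come from a finite set.
Only finitely many sums of them are below $\beta-b_\ell$, as required.
In particular, the least element of $(Y_\ell\cap(0,1])\cup\{1\}$ can serve as $\epsilon_\ell$.

\textbf{A saturation level.}
For $I\subseteq\{1,\dots,2d\}$ and $\vp\in\mathbb R^I$, let $\vp\oplus m$ be the vector that agrees with $\vp$ on $I$ and equals $m$ elsewhere.
Put $m_0=0$.
Let $m_{j+1}$ be the least integer greater than $m_j$ such that, for all $R$, all $I$, and all $\vp\in(Y_L\cap[0,m_j))^I$,
\begin{equation}\label{eq:limit}
\big(\exists m\ge0:\ f(R,\vp\oplus m)\ge t_f\big)\ \Longrightarrow\ f(R,\vp\oplus m_{j+1})\ge t_f .
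\end{equation}
It exists because there are finitely many triples $(R,I,\vp)$ and $f$ is monotonically increasing.

We claim that $\alpha=m_{2d+1}$ is a saturation level.
Let $\vz\in X_L^{2d}$ satisfy $f(R,\vz)\ge t_f$.
One of the $2d+1$ intervals $[m_j,m_{j+1})$ with $0\le j\le 2d$ contains no coordinate of $\vz$.
For this $j$, let $\vp$ be the restriction of $\vz$ to the coordinates smaller than $m_j$.
Since $\vz\le\vp\oplus m$ for large $m$, \eqref{eq:limit} gives $f(R,\vp\oplus m_{j+1})\ge t_f$.
The other coordinates of $\vz$ are at least $m_{j+1}$, so $\vp\oplus m_{j+1}\le\min(\vz,\alpha)$.
The claim follows by monotonicity.

\textbf{The rules.}
Now fix any saturation level and bounds $\epsilon_\ell$, and put $o=|\col|\cdot\delta_\N\cdot\Capa$.
For a constant $a$ of a dataset $D$, let $\Phi_0(a)$ be the conjunction of the atoms $U_i(x)$ with $U_i(a)\in D$.
Let $\Phi_\ell(a)$ be the conjunction of $\Phi_{\ell-1}(a)$ with one group for each colour $c$ and each $j\le\delta_{\ell-1}$.
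To form this group, take the $\Capa_\ell$ $c$-successors $e$ of $a$ with the largest values $\vv^e_{\ell-1}[j]$, or all $c$-successors if there are fewer, and use their formulas $\Phi_{\ell-1}(e)$ in \eqref{eq:group}.
By induction, $\Phi_\ell(a)$ is $(\ell,o)$-tree-like and $a$ satisfies it in $D$.
We prove that whenever $a'$ satisfies $\Phi_\ell(a)$ in a dataset $D'$,
\begin{equation}\label{eq:cert}
\vv^{a'}_\ell\ge\min(\vv^a_\ell,\alpha_\ell),
\end{equation}
where the two vectors are computed on $D'$ and $D$, respectively.

This is clear for $\ell=0$.
For $\ell\ge1$, each coordinate of the pre-activation is a bias plus a weighted sum of \emph{inputs}, each of which is a coordinate of the constant's previous vector or an aggregate.
Let an input have value $y$ at $a$ and $y'$ at $a'$.
We show that $y'\ge\min(y,\alpha_{\ell-1})$.
For a coordinate of the previous vector, this is the induction hypothesis.
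For an aggregate, let $x_1\ge\dots\ge x_m$ be the values of the successors chosen for its group.
The group is witnessed in $D'$ by $m\le k_\ell$ distinct successors, so
\[
y'\ge\sum_i\min(x_i,\alpha_{\ell-1})\ge\min\Big(\sum_ix_i,\ \alpha_{\ell-1}\Big).
\]
If $\sum_ix_i=y$, we are done.
Otherwise, a successor with positive value contributes to $y$ but was not chosen.
Then $m=\Capa_\ell<k_\ell$ and every $x_i\ge\epsilon_{\ell-1}$, so $\sum_ix_i\ge\alpha_{\ell-1}$, and we are done again.

Now consider one coordinate of layer $\ell$.
If some input with positive weight has $y\ge\alpha_{\ell-1}$, the pre-activation at $a'$ is at least $b_\ell+w_\ell\alpha_{\ell-1}\ge\beta_\ell$, so the output is at least $\alpha_\ell$.
Otherwise $y'\ge y$ for all inputs with positive weight, and the output at $a'$ is at least the output at $a$.
This proves \eqref{eq:cert}.

If $R(a,e)\in T_{\N,f}(D)$, consider the rule with head $R(x,y)$ whose body consists of $\Phi_L(a)$ for $x$ and $\Phi_L(e)$ for $y$.
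It is $(L,o)$-tree-like and derives $R(a,e)$ from $D$.
It is sound by \eqref{eq:cert}, since $\alpha_L$ is a saturation level.
Hence the sound $(L,o)$-tree-like rules form an equivalent program.

\textbf{Computability.}
Under the stated assumptions, the first step computes each set $Y_\ell\cap[0,M]$, and so each $\epsilon_\ell$.
Each instance of \eqref{eq:limit} is a first-order sentence over the ordered field of reals, and is therefore decidable \citep{tarski}.
Thus $\alpha$ and $\Capa$ are computable.
Finally, soundness of a rule can be decided by evaluating the model on finitely many datasets computed from the rule \citep[Proposition~3]{morris}.
\end{proof}

\subsection{Theorem \ref{thm:size}}\label{app:size}

\begin{proof}
\textbf{Small certificates.}
All values of $\N$ are non-negative integers.
The numbers $n_\ell$ satisfy $n_0=1$ and $n_\ell=(1+b)(1+n_{\ell-1})$.
We prove the following by induction on $\ell$.
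For each constant $a$ of $D$ and each integer $\theta$ with $0\le\theta\le\vv^a_\ell[i]$, there is a tree-like formula with at most $\theta n_\ell$ atoms that $a$ satisfies in $D$, and such that $\vv^{a'}_\ell[i]\ge\theta$ whenever $a'$ satisfies it in any dataset.

For $\theta=0$ take $\top$, and for $\ell=0$ and $\theta=1$ take $U_i(x)$.
Let $\ell,\theta\ge1$.
Write the pre-activation at $a$ as $\mathbf b_\ell[i]+\sum_m\omega_my_m$, where each $\omega_m$ is a positive weight and each $y_m$ is either some $\vv^a_{\ell-1}[j]$ or the value $\vv^e_{\ell-1}[j]$ of one of the at most $k_\ell$ successors summed in the aggregate for a pair $(c,j)$.
This pre-activation is at least $\theta$.
Start with all $\theta_m=0$, and repeatedly add one to some $\theta_m<y_m$ until $\mathbf b_\ell[i]+\sum_m\omega_m\theta_m\ge\theta$.
Each step adds at least one to the left-hand side, so $\sum_m\theta_m\le\theta+b\le\theta(1+b)$.

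For each $m$ with $\theta_m\ge1$, take the formula that the induction hypothesis gives for $y_m$ and $\theta_m$.
Conjoin those coming from the values $\vv^a_{\ell-1}[j]$, and add one group for each pair $(c,j)$ containing those coming from its aggregate.
Each group has at most $k_\ell$ branches, so it forces its aggregate to be at least the sum of the corresponding $\theta_m$.
The formula therefore forces the value $\theta$.
Its number of atoms is at most $\sum_m\theta_m(1+n_{\ell-1})\le\theta n_\ell$.

\textbf{Upper bounds.}
Let $R(a,e)\in T_{\N,f}(D)$ and $\vz=(\vv^a_L,\vv^e_L)$.
For any integer vector $\vz^*$ with $\mathbf 0\le\vz^*\le\vz$, conjoining the certificates of its coordinates gives a tree-like rule that derives $R(a,e)$, has at most $n_L\sum_i\vz^*[i]$ body atoms, and fires only on pairs whose embeddings are at least $\vz^*$.
There are finitely many tree-like rules of bounded size, so it suffices to choose a small $\vz^*$ for which this rule is sound.
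For part~1, take $\vz^*=\min(\vz,\lceil\alpha\rceil)$.

For part~2, write $f(R,\cdot)$ as a sum of monomials with coefficient one, allowing repetitions, and regard coordinate $i$ as a set of $\vz[i]$ tokens.
Then $f(R,\vz)$ counts the ways of choosing a summand and, for each of its factors, a token of the corresponding coordinate.
Select $t_f$ of these choices, and let $\vz^*[i]$ be the number of tokens of coordinate $i$ that they use.
Then $\vz^*\le\vz$, $\sum_i\vz^*[i]\le\kappa t_f$, and $f(R,\vz^*)\ge t_f$.

\textbf{Lower bound.}
Take the sum GNN in which all dimensions are $t_f$, each $\mathbf A_\ell$ is zero, each $\mathbf B_\ell^c$ is the identity, and all biases are $-b$.
Let $f(R,\vh,\vt)=\vh^\top\vt$.
For each $i\le t_f$, take a complete $(1+b)$-ary tree of depth $L$ with leaves labelled $U_i$, and let $s$ result from identifying the roots of these trees.
Then $|s|=t_fn_L$.
A non-root vertex at height $\ell$ in the $i$-th tree has the $i$-th unit vector at layer $\ell$, and $\vg_L(s)=(1,\dots,1)$.
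So $(s,s)$ is accepted with score exactly $t_f$.
Deleting any fact of the $i$-th tree makes coordinate $i$ of the root zero, because a vertex with only $b$ children of value one has value zero.

An equivalent program has a rule that derives $R$ between the roots of $D_{s,s}$.
If this rule had fewer than $2|s|$ body atoms, its match would miss a fact in one of the copies of $s$.
Delete that fact, and add an edge from a fresh constant to every constant of $D_{s,s}$, so that no constant disappears.
The new edges do not affect the vectors of the roots.
The rule still fires, but the score is below $t_f$, a contradiction.
\end{proof}

\subsection{Lemma \ref{lem:exchange}}\label{app:exchange}

\begin{proof}
\textbf{The lattice.}
Add a least element $\bot$, standing for an absent subtree, with $|\bot|=-1$ and with all features equal to $0$.
For nested $s$, list the subtrees at the $c$-children of the root as $s^c_1\sqsupseteq s^c_2\sqsupseteq\cdots$, padded with $\bot$.
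For nested $s$ and $t$, we have $s\sqsubseteq t$ if and only if the root labels of $s$ are among those of $t$ and $s^c_i\sqsubseteq t^c_i$ for all $c$ and $i$.
Sufficiency is clear.
For necessity, suppose $s^c_i\ne\bot$.
An embedding sends the first $i$ children to distinct children, so $s^c_j\sqsubseteq t^c_m$ for some $j\le i\le m$, and then $s^c_i\sqsubseteq s^c_j\sqsubseteq t^c_m\sqsubseteq t^c_i$.

Termwise joins and meets of decreasing sequences in a lattice are decreasing.
By induction on depth, the nested trees therefore form a lattice.
The join $s\sqcup t$ has the union of the root labels and the subtrees $s^c_i\sqcup t^c_i$, and the meet has the intersection and the subtrees $s^c_i\sqcap t^c_i$.
Since $|s|$ is the number of root labels plus $\sum_{c,i}(1+|s^c_i|)$, the same induction gives $|s\sqcup t|+|s\sqcap t|=|s|+|t|$.

\textbf{Supermodularity.}
We show by induction on the layer that every feature $g$ satisfies
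\begin{equation}\label{eq:super}
g(s\sqcup t)+g(s\sqcap t)\ge g(s)+g(t)
\end{equation}
for all nested $s$ and $t$.
Equality holds if $s$ or $t$ is $\bot$, and at layer $0$.
Suppose that the features of layer $\ell-1$ satisfy \eqref{eq:super}, and let $g$ be one of them.
By Lemma~\ref{lem:trees}(b), the max-$k_\ell$-sum of $g$ over the $c$-children of a nested tree $s$ is $\sum_{i\le k_\ell}g(s^c_i)$.
This aggregate satisfies \eqref{eq:super}, term by term.
As weights are non-negative, each coordinate $z$ of the pre-activation of layer $\ell$ also satisfies \eqref{eq:super}, and $z$ is increasing with respect to $\sqsubseteq$.
Put $z_0=z(s\sqcap t)$, so that $z_0\le z(s)$ and $z_0\le z(t)$.
Monotonicity and then convexity of $\sigma_\ell$ give
\[
\sigma_\ell(z(s\sqcup t))\ge\sigma_\ell\big(z(s)+z(t)-z_0\big)\ge\sigma_\ell(z(s))+\sigma_\ell(z(t))-\sigma_\ell(z_0),
\]
which is \eqref{eq:super} for layer $\ell$.
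This last step is a standard closure property of supermodular functions \citep{topkis}, and a discrete counterpart of the isotonic gradients of \citet{bakaev}.

\textbf{The exchange.}
Let $v$ be the vertex of $u$ whose children are changed.
For any feature $g$, consider a set of at most $k$ $c$-children of $v$ in $u$.
If it contains exactly one of $s$ and $t$, replace that child by $s\sqcup t$.
If it contains both, replace them by $s\sqcup t$ and $s\sqcap t$.
By Lemma~\ref{lem:trees}(b) and \eqref{eq:super}, the sum of $g$ over the set does not decrease.
Hence no aggregate at $v$ decreases, in any layer.
By induction on the layer, neither do the vectors of $v$ and its ancestors.
\end{proof}

\subsection{Proposition \ref{prop:nested}}\label{app:nested}

We first set up notions shared by all our constructions.

\paragraph{Modal Formulas}
\emph{Modal formulas} are built from $\top$ and $U_i$ using $\wedge$, $\vee$, and $\Diamond_c^{\ge k}$ for $k\ge1$, where $\Diamond_c^{\ge k}\chi$ holds at a constant that has at least $k$ $c$-successors satisfying $\chi$.
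Every tree-like formula is equivalent to a modal formula.
Indeed, finitely many sets have distinct representatives exactly when any $k$ of them together contain at least $k$ elements, for every $k$ \citep{hall}.
So, if each $\varphi_i$ is equivalent to $\chi_i$, the group \eqref{eq:group} is equivalent to
\[
\bigwedge_{\emptyset\ne I\subseteq\{1,\dots,n\}}\Diamond_c^{\ge|I|}\bigvee_{i\in I}\chi_i .
\]

Like \citet{barcelo}, we use one coordinate for each subformula.
Our GNNs work in \emph{stages}.
The first stage creates coordinates for $\top$ and all $U_i$.
Each later stage copies the existing coordinates and adds one for a formula whose immediate subformulas already have coordinates.
Thus a stage needs at most one aggregation function.

A coordinate \emph{represents} a formula with bounds $(p,q,q')$, where $p<q\le q'$, if on every dataset its value lies in $[q,q']$ where the formula holds and is at most $p$ elsewhere.
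The representation has \emph{accuracy} $\eta$ if $q'-q\le\eta(q-p)$.

\begin{lemma}\label{lem:decode}
Let $\sigma$ be a non-constant activation and $\Prog$ a tree-like program.
Suppose that, for every $\eta>0$, some $\sigma$-GNN has output coordinates representing with accuracy $\eta$ the formulas $\varphi$ and $\psi$ of each rule $\varphi\wedge\psi\to R(x,y)$ of $\Prog$.
Then $\Prog$ is equivalent to a model using one of these GNNs.
If $\sigma$ is unbounded or has infimum $0$, then after adding one layer with all $\mathbf B^c_\ell=0$, the scoring function can be chosen non-negative bilinear.
\end{lemma}

\begin{proof}
Write $\vh[\varphi]$ for the coordinate representing $\varphi$.
For the first claim, let $t_f=1$.
Let $f(R,\vh,\vt)=1$ if, for some rule with head predicate $R$, both $\vh[\varphi]$ and $\vt[\psi]$ reach their respective bounds $q$, and let $f(R,\vh,\vt)=0$ otherwise.

For the second claim, let $N=\max(1,|\Prog|)$.
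The continuity points of $\sigma$ are dense.
By the assumption on $\sigma$, there are thus a continuity point $x_1$ and a point $x_0<x_1$ such that $S=\sigma(x_1)>0$ and $\sigma(x_0)\le S/(4N)$.
Choose $\eta>0$ with $\sigma(x_1+\eta(x_1-x_0))\le2S$, and take the GNN for this $\eta$.
The new layer applies to each coordinate the rescaling with $p\mapsto x_0$ and $q\mapsto x_1$, followed by $\sigma$.
True formulas now have values in $[S,2S]$, and false ones in $[0,S/(4N)]$.
Let $f(R,\vh,\vt)$ be the sum of $\vh[\varphi]\,\vt[\psi]$ over the rules with head predicate $R$.
This is at least $S^2$ if one of these rules fires, and at most $N\cdot2S\cdot S/(4N)=S^2/2$ otherwise.
Take $t_f=S^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
An inequality-free tree-like formula is equivalent to a modal formula using only $\wedge$ and $\Diamond_c^{\ge1}$.
For nested $s$, the formula $\varphi_s$ is equivalent to the conjunction of its root labels and all $\Diamond_c^{\ge i}\varphi_{s^c_i}$ with $s^c_i\ne\bot$.
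In one direction, $\varphi_{s^c_j}$ implies $\varphi_{s^c_i}$ for $j\le i$, by Lemma~\ref{lem:trees}(c).
In the other, distinct witnesses can be picked greedily for $i=1,2,\dots$.
Hence we only need modal formulas without $\vee$.

Choose $x_0<x_1$ with $p=\sigma(x_0)<q=\sigma(x_1)$.
Suppose that a quantity equals $y_1$ where $\chi$ holds and is at most $y_0<y_1$ elsewhere.
The rescaling with $y_0\mapsto x_0$ and $y_1\mapsto x_1$, followed by $\sigma$, then represents $\chi$ with bounds $(p,q,q)$.
Each stage is therefore a single layer, using the following quantities.
\begin{center}
\begin{tabular}{llll}
Formula & Quantity & $y_0$ & $y_1$\\\hline
$\top$, $U_i$ & the constant $1$, the input coordinate $i$ & $0$ & $1$\\
copy of $\chi$ & the coordinate of $\chi$ & $p$ & $q$\\
$\chi\wedge\chi'$ & the sum of the two coordinates & $p+q$ & $2q$\\
$\Diamond_c^{\ge k}\chi$ & the max-$k$-sum of the coordinate of $\chi$ & $(k-1)q+p$ & $kq$
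\end{tabular}
\end{center}
The last row uses $p\ge0$ when there are fewer than $k$ successors.
All representations have accuracy $0$, so Lemma~\ref{lem:decode} applies.
If $\Prog$ is inequality-free, only $k=1$ is used.
\end{proof}

\subsection{Theorem \ref{thm:convex}}\label{app:convex}

\begin{proof}
A non-constant convex activation is unbounded, so Proposition~\ref{prop:nested} gives the positive direction.

Conversely, let $u$ be a tree that is not nested.
Take a deepest vertex $v$ having two children of the same colour with incomparable subtrees $s$ and $t$.
These subtrees are nested.
Form $u'$ as in Lemma~\ref{lem:exchange}.
We claim that $u\not\sqsubseteq u'$.
Since $|u|=|u'|$, an embedding would be an isomorphism.
Incomparability gives $|s\sqcup t|>\max(|s|,|t|)$, and the sum of the two sizes is unchanged, so $|s\sqcup t|^2+|s\sqcap t|^2>|s|^2+|t|^2$.
The sum of the squared sizes of all subtrees rooted at the depth of the children of $v$ is thus larger in $u'$ than in $u$, and the trees are not isomorphic.

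Let $w$ be any tree.
A model equivalent to $\{r^R_{u,w}\}$ accepts $(u,w)$ for $R$.
If its activations are convex, it also accepts $(u',w)$, by Lemma~\ref{lem:exchange} and the monotonicity of $f$.
But the rule does not derive $R$ between the roots of $D_{u',w}$, a contradiction.
The argument for $r^R_{w,u}$ is symmetric.
\end{proof}

\subsection{Theorem \ref{thm:main}}\label{app:main}

A \emph{chain} is a composition $\sigma\circ\lambda_m\circ\dots\circ\sigma\circ\lambda_1$, where $m\ge1$ and each $\lambda_i$ is a rescaling.
Chains are increasing and non-negative.

\begin{lemma}\label{lem:step}
Let $\sigma$ be a non-convex activation and $\xi>0$.
There are a chain $H$ and numbers $p\ge0$ and $\Delta>0$ such that $H$ maps $(-\infty,-1]$ into $I_0=[p,\,p+\xi\Delta]$ and maps $[1,6]$ into $I_1=[p+(1-\xi)\Delta,\,p+\Delta]$.
\end{lemma}

\begin{proof}
\textbf{Creating a jump.}
We first find functions $G_n$, each a chain $H_n$ followed by a rescaling, that converge pointwise on an open interval $J$ to an increasing function $G$ whose one-sided limits satisfy $G(u-)<G(u+)$ at some $u\in J$.
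If $\sigma$ is discontinuous, take $G_n=\sigma$.

Suppose that $\sigma$ is continuous.
As it is not convex, there are $x_1<x_2<x_3$ such that $\sigma(x_2)$ lies strictly above the chord of $\sigma$ between $x_1$ and $x_3$.
The chord has positive slope, since otherwise $\sigma$ would be constant on $[x_1,x_3]$.
Raising it slightly gives a rescaling $\lambda$ with $\sigma(x_1)<\lambda(x_1)$, $\sigma(x_2)>\lambda(x_2)$, and $\sigma(x_3)<\lambda(x_3)$.
As $\sigma\ge0$, there is also $x_0<x_1$ with $\sigma(x_0)>\lambda(x_0)$.
The continuous increasing map $\gamma=\lambda^{-1}\circ\sigma$ therefore satisfies
\[
\gamma(x_0)>x_0,\qquad\gamma(x_1)<x_1,\qquad\gamma(x_2)>x_2,\qquad\gamma(x_3)<x_3 .
\]
In particular, it maps $[x_0,x_3]$ into itself.
Let $G_n$ be its $n$-th iterate and $J=(x_0,x_3)$.
For $x\in J$, the sequence $G_n(x)$ is monotone and bounded, so it converges to a fixed point $G(x)$ of $\gamma$.

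Let $u$ be the least fixed point of $\gamma$ in $[x_1,x_2]$.
It exists by continuity, and $u>x_1$.
For $x\in[x_1,u)$ we have $\gamma(x)<x$, so $G(x)$ is a fixed point smaller than $x$, and hence smaller than $x_1$.
Since $G(u)=u$, we obtain $G(u-)\le x_1<u\le G(u+)$.

\textbf{Rescaling around the jump.}
As $\sigma$ is not constant, there are rescalings $\mu$ and $\mu'$ such that $K=\mu\circ\sigma\circ\mu'$ has $K(-1)=-1$ and $K(1)=1$.
The function $K$ is increasing and bounded below.
So, for some $M\ge1$, it maps $(-\infty,-1]$ into $[-M,-1]$ and $[1,6]$ into $[1,M]$.

As $\rho\downarrow0$, the differences $G(u-\rho)-G(u-\rho M)$ and $G(u+\rho M)-G(u+\rho)$ tend to zero, while $G(u+\rho M)-G(u-\rho M)\ge G(u+)-G(u-)>0$.
Fix $\rho>0$ with $u\pm\rho M\in J$ such that each of the first two differences is strictly less than $\xi$ times the third.
These strict inequalities involve only four points, so they hold for some $G_n$.
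They are invariant under rescaling the values, so they also hold for $H_n$.
Now take
\[
H(x)=H_n(u+\rho K(x)),\qquad p=H_n(u-\rho M),\qquad\Delta=H_n(u+\rho M)-p .
\]
Then $H$ is a chain, $p\ge0$, and the two inequalities give $\Delta>0$ and the required inclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Non-convex activations.}
Translate the bodies of the given program into modal formulas, and let $n\ge2$ bound every $k$ occurring in an operator $\Diamond_c^{\ge k}$.
For $0<\xi\le1/(4n)$, take $H$, $p$, $\Delta$, $I_0$, and $I_1$ from Lemma~\ref{lem:step}.
We maintain the invariant that, after each stage, every coordinate lies in $I_1$ where its formula holds and in $I_0$ elsewhere.

A \emph{test} for $\chi$ is an affine function of the current coordinates and their aggregates, with non-negative linear coefficients, whose value lies in $[1,6]$ where $\chi$ holds and is at most $-1$ elsewhere.
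A stage applies $H$ to a test for each of its formulas.
If $H$ contains $m$ occurrences of $\sigma$, this takes $m$ layers, of which only the first aggregates.
It remains to supply the tests.

For $\top$ use the constant $1$, and for $U_i$ use $2\vv_0[i]-1$.
For the other formulas, define a quantity $y$ and integers $j\le k\le n$ as follows.
\begin{itemize}
\item For a copy, $y$ is the existing coordinate and $j=k=1$.
\item For $\chi\vee\chi'$ and $\chi\wedge\chi'$, $y$ is the sum of the two coordinates and $k=2$, with $j=1$ and $j=2$, respectively.
\item For $\Diamond_c^{\ge k}\chi$, $y$ is the max-$k$-sum of the coordinate of $\chi$ over the $c$-successors, and $j=k$.
\end{itemize}
In each case $y$ is a sum of $k$ numbers, each at most $p+\Delta$, where we pad with zeros if there are fewer than $k$ successors.
Put $\bar y=(y-kp)/\Delta$.
If the formula holds, at least $j$ of these numbers lie in $I_1$ and all are at least $p$, so
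\[
j-\tfrac14\le j(1-\xi)\le\bar y\le k\le j+1 .
\]
If it fails, at most $j-1$ of them exceed $p+\xi\Delta$, so $\bar y\le j-1+k\xi\le j-\tfrac34$.
Hence $4(\bar y-j+\tfrac12)$ is a test.

The resulting GNN represents all the required formulas with accuracy $\xi/(1-2\xi)$.
Since $\xi$ can be arbitrarily small, Lemma~\ref{lem:decode} gives both positive claims.

\textbf{Convex activations.}
Consider the unlabelled tree, with edges of one colour, whose root has two children: one has two leaf children, and the other has a single child, which has a single leaf child.
The two subtrees are incomparable, so the tree is not nested.
Theorem~\ref{thm:convex} thus gives a rule that no non-constant convex activation realises.
A constant activation gives all constants the same embedding, so it does not realise this rule either.
\end{proof}

\subsection{Theorems \ref{thm:sum} and \ref{thm:paths}}\label{app:sum}

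For a tree $s$, let $s^\circ$ be its root alone, with its labels.
For a non-root vertex $v$ and $n\ge1$, obtain $s_{v,n}$ by keeping only the vertices from the root to $v$, erasing all labels except those of $v$, and replacing the leaf $v$ by $n$ sibling copies.
Both $s^\circ$ and $s_{v,1}$ are paths that embed into $s$.

\begin{lemma}\label{lem:pump}
Let $g$ be a non-negative linear combination of features of a sum GNN with unbounded activations.
For every tree $s$, either $g(s)=g(s^\circ)$, or there is a non-root vertex $v$ with $g(s_{v,n})\to\infty$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The features of layer $0$ have this property.
It is preserved by non-negative linear combinations of non-negative functions, by adding a constant, and by applying an unbounded activation.
It remains to show that, if a feature $g$ has the property, then so does its sum $\hat g$ over the $c$-children of the root.
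If $\hat g(s)=0$, then $\hat g(s)=\hat g(s^\circ)$.
Otherwise, some $c$-child $w$ has a subtree $t$ with $g(t)>0$.
If $g(t)=g(t^\circ)$, then $\hat g(s_{w,n})=n\,g(t^\circ)\to\infty$.
If not, then $\hat g(s_{v,n})=g(t_{v,n})\to\infty$ for some non-root vertex $v$ of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
\textbf{Sufficiency.}
Let $\sigma(x_0)=0$ and $S=\sup\sigma\in(0,\infty)$.
Let $n$ be as in the proof of Theorem~\ref{thm:main}, and choose $x_1$ with $q=\sigma(x_1)>(1-1/n)S$.
We represent every subformula with bounds $(0,q,S)$.
The first stage is as in Proposition~\ref{prop:nested}.
Every later formula, including a copy, says that at least $j\le n$ statements in some list are true, where the list consists of one or two formulas at the constant itself, or of one formula at each $c$-successor.
The sum of the corresponding coordinates is at least $jq$ if the formula holds, and at most $(j-1)S<jq$ otherwise.
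Apply the rescaling with $(j-1)S\mapsto x_0$ and $jq\mapsto x_1$, followed by $\sigma$.
The accuracy $(S-q)/q$ can be made arbitrarily small and $\inf\sigma=0$, so Lemma~\ref{lem:decode} applies.

\textbf{Necessity.}
Constant activations are excluded by Theorem~\ref{thm:main}.
In each remaining case we give a tree $s$ such that every sum $\sigma$-GNN admits a tree $u$ with $\vg_L(s)\le\vg_L(u)$ and $s\not\sqsubseteq u$.
A model that accepts $(s,s)$ then accepts $(u,s)$, so it is not equivalent to $\{r^R_{s,s}\}$.
All trees below are unlabelled and use one colour.

Suppose that $\sigma$ is everywhere positive.
Let $\pi_i$ be the path with $i$ edges, and let $s=\pi_2$.
Choose $n$ with $n\,\vg_\ell(\pi_0)\ge\vg_\ell(\pi_1)$ for all $\ell\le L$.
This is possible because both vectors are zero for $\ell=0$, and all coordinates are positive for $\ell\ge1$.
Let $u$ be a root with $n$ leaf children.
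Induction on $\ell$ gives $\vg_\ell(s)\le\vg_\ell(u)$, and $s\not\sqsubseteq u$.

Suppose that $\sigma$ is unbounded.
Let the root of $s$ have one child $w$, and let $w$ have two children: a leaf, and a vertex with one leaf child.
Let $u_n$ result from identifying the roots of the trees $s_{v,n}$ for all non-root vertices $v$.
By Lemmas~\ref{lem:pump} and~\ref{lem:trees}(b), $\vg_L(s)\le\vg_L(u_n)$ for large $n$.
No child of the root of $u_n$ has both two children and a grandchild, so $s\not\sqsubseteq u_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Suppose that the program consists of rules $r^R_{s,t}$ for paths $s$ and $t$.
For a set $\Lambda$ of labels, the first layer computes $\relu(\sum_{U_i\in\Lambda}\vv_0[i]-|\Lambda|+1)$, which is $1$ if all labels in $\Lambda$ are present and $0$ otherwise.
Later layers copy a coordinate or sum it over $c$-successors, and ReLU leaves these values unchanged.
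For each path $s$ in the program, we thus obtain a coordinate $\vh[s]$ counting the matches of $\varphi_s$.
Let $f(R,\vh,\vt)$ be the sum of $\vh[s]\,\vt[t]$ over the rules $r^R_{s,t}$, and let $t_f=1$.

Conversely, let an inequality-free program $\Prog$ be equivalent to such a model, and let the model accept $(s,t)$ for $R$, where $s$ and $t$ have depth at most $L$.
With one argument fixed, the score is a non-negative linear combination of features of the other.
Applying Lemma~\ref{lem:pump} to each argument in turn gives an accepted pair $(s^*,t^*)$, where $s^*$ is $s^\circ$ or some $s_{v,n}$, and likewise for $t^*$.
Identifying the copies of the leaf in each tree gives paths $\pi\sqsubseteq s$ and $\pi'\sqsubseteq t$, and a root-preserving homomorphism from $D_{s^*,t^*}$ to $D_{\pi,\pi'}$.
Inequality-free rules are preserved under homomorphisms, so $\Prog$ derives $R$ between the roots of $D_{\pi,\pi'}$.
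The model therefore accepts $(\pi,\pi')$, and $r^R_{\pi,\pi'}$ is sound.
Taking $s$ and $t$ to be unravellings shows that every prediction is derived by a sound rule of this form.
There are finitely many paths of depth at most $L$, so these rules form an equivalent program.
\end{proof}

\end{document}
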